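# NESTED SUBSAMPLES OF NEAR-OPTIMAL SIZE FOR THE TWO-PARAMETER PERSISTENCE HOMOLOGY OF SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual way to approximate the fibered barcode of a function-Rips bifiltration within $O(\epsilon)$ is to keep an $\epsilon$-dense subsample. On a $d$-dimensional shape this takes on the order of $\epsilon^{-d}$ points. We show that, if two nested subsamples are used, the homological degree can replace the dimension in this exponent.

Suppose the data lie within Hausdorff distance $\epsilon$ of the graph of a smooth function on a closed smooth submanifold of Euclidean space. For every $q\ge0$ and $\eta>0$, we compute from the data subsamples $S\subset S'$ of sizes $O(\epsilon^{-q-\eta})$ and $O(\epsilon^{-q-1-\eta})$. The image of the homology of $S$ in that of $S'$ is $O(\epsilon)$-interleaved with the homology of the whole dataset, at all scales and in all degrees up to $q$. For compact semialgebraic shapes such subsamples exist with $\eta=0$. The exponents $q$ and $q+1$ are optimal for every smooth instance whose function has a finite sublevel-set bar in degree $q$. The implied constants depend on the shape, including its dimension.

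## 1 INTRODUCTION

A point cloud with a real-valued function has a two-parameter filtration, by distance and by function value [8]. Its homology is commonly summarized by the fibered barcode, which records a barcode for each line of positive slope ([9], [20]). Computing it in degree $q$ from $N$ points involves about $N^{q+2}$ simplices, so one would like to discard most of the points first.

Chazal et al. [12] studied subsampling for one parameter, building on the convergence rates of [13]. Nandakumar [21] treated the fibered barcode, using either the closest of several random subsamples or a greedy net. Kolbe and Mayr [19] recently used greedy nets to approximate stable barcodes additively in time linear in $N$. The remaining cost is a power of $1/\epsilon$ whose exponent is proportional to the doubling dimension. Sparse filtrations [23] reduce the number of simplices, but still have a net of the data as vertex set.

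These guarantees rest on stability: the points that are kept must approximate the whole shape. On a $d$-manifold this requires $\Omega(\epsilon^{-d})$ points, even if one only wants to detect loops. Cellular homology suggests that fewer should suffice, since $H_q$ of a cell complex is determined by its $(q+1)$-skeleton. For Rips complexes this suggestion meets two difficulties. At large scales their homology depends on the metric, and is not the homology of the shape. Moreover, deleting the cells above a skeleton can create new Rips homology in low degrees, because distant parts of the skeleton become joined across the holes.

We resolve the first difficulty by taking skeleta in spaces of tuples of points. We resolve the second by using two subsamples $S\subset S'$. Cycles are taken in $S$, and the remaining points of $S'$ serve only to fill them.

**Our contributions.**

1. For every compact semialgebraic set with a continuous semialgebraic function, there are subsets $Y\subset Y'$ of dimensions at most $q$ and $q+1$ whose image module is *isomorphic* to the function-Rips module of the whole set, in all degrees up to $q$ (Theorem 3.1).

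2. For data within distance $\epsilon$ of the graph of a smooth function on a closed smooth manifold, we find subsamples of sizes $O(\epsilon^{-q-\eta})$ and $O(\epsilon^{-q-1-\eta})$ with interleaving error $O(\epsilon)$ (Theorem 3.3). The algorithm is not given the manifold. There is also a version for finite smoothness, with larger exponents.

3. If the function has a finite sublevel-set bar in degree $q$, every pair of finite sets with error less than $\epsilon$ has sizes $\Omega(\epsilon^{-q})$ and $\Omega(\epsilon^{-q-1})$ (Theorem 3.4). This holds for each such smooth instance separately, and already for the matching distance.

These results determine exponents. The constants are large, and we do not claim that the algorithm is practical.

Several ingredients have precedents. Image persistence is due to [15]. The estimators of [14] and [3] use images between two *scales* on one dense sample to recover the sublevel-set persistence of a function; see also [22] for function-Rips complexes at small scales. Our two complexes have the same scale and different vertex sets. Low-dimensional subsets carrying the ordinary homology of a semialgebraic set are studied by Basu and Percival [5], in analogy with the "basic lemma" of complex algebraic geometry. Topologizing the set of simplices is familiar from topological flag complexes [17], and is related to metric thickenings [2]. Replacing smooth sets by semialgebraic ones of controlled complexity is Yomdin's method [24]. Our fitting step uses barycentric spanners [4], and our lower bound uses a discrete form of the Federer–Fleming deformation [16].

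**Outline.** Section 2 fixes notation. Section 3 gives the algorithm and the main theorems, and Section 4 gives examples. Appendix A recalls semialgebraic geometry, Appendix B states the supporting results and a consequence for random data, and Appendix C contains the proofs.

## 2 BACKGROUND MATERIAL

Homology has coefficients in an arbitrary field. We identify a subset of $\mathbb R^D$ carrying a function with its graph in $\mathbb R^n$, where $n=D+1$. Thus a point is written $x=(\bar x,f(x))$, and $f$ is the last coordinate. Put $\rho(x,y)=|\bar x-\bar y|$. The Hausdorff distance $d_H$ is taken in $\mathbb R^n$, so it accounts for errors in both positions and function values.

**Definition 2.1.** *For $A\subset\mathbb R^n$ and $u=(r,t)\in\mathbb R^2$, the complex $\mathrm{Rips}(A)_u$ consists of the finite nonempty $\sigma\subset A$ with $\operatorname{diam}_\rho\sigma<r$ and $\max_\sigma f\le t$. The function-Rips module is $V_q(A)_u=H_q(\mathrm{Rips}(A)_u)$. For $A\subset A'$, the image module is*
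$$I_q(A,A')=\operatorname{im}\big(V_q(A)\to V_q(A')\big).$$

This is the multi-level set filtration of [21], apart from the strict inequality, which affects none of the distances below. Note that $I_q(A,A)=V_q(A)$.

We write $d_I$ for the interleaving distance with respect to the shifts $(\delta,\delta)$, and $\operatorname{rk}V(u,v)$ for the rank of $V_u\to V_v$.

**Definition 2.2.** *Parametrize each line of positive slope as $s\mapsto u+se$ with $\min(e_1,e_2)=1$. The fibered barcode of a module assigns to each such line the barcode of the restriction. The matching distance $d_M$ is the supremum of the bottleneck distances over these lines.*

This parametrization absorbs the usual weight of a line. For compact sets, the restricted modules have structure maps of finite rank between distinct parameters, by comparison with finite nets (Proposition B.1). The isometry theorem [10] therefore identifies their bottleneck and interleaving distances. In particular $d_M\le d_I$. Moreover, if $d_M(V,W)<\epsilon$ and $u\le v$ lie on a line with direction $e$, then
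$$\operatorname{rk}V(u-\epsilon e,\,v+\epsilon e)\le \operatorname{rk}W(u,v),\tag{1}$$
and likewise with $V$ and $W$ exchanged.

**Definition 2.3.** *A $C^m$ instance is the graph $M\subset\mathbb R^n$ of a $C^m$ function on a nonempty compact $C^m$ submanifold $\bar M\subset\mathbb R^D$ without boundary. Its sublevel barcode in degree $q$ is the barcode of $t\mapsto H_q(\bar M_t)$, where $\bar M_t=\{f\le t\}$. Bars are understood to have positive length.*

## 3 NESTED SUBSAMPLING FOR TWO-PARAMETER PERSISTENCE HOMOLOGY

The algorithm rests on an exact statement about semialgebraic sets. Such a set has *complexity at most $B$*, where $B\ge2$, if it is given by a quantifier-free formula with at most $B$ atoms, each of degree at most $B$.

**Theorem 3.1.** *Let $M\subset\mathbb R^n$ be nonempty, compact and semialgebraic, and let $q\ge0$. There are compact semialgebraic sets $Y\subset Y'\subset M$ with*
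$$\dim Y\le q,\qquad \dim Y'\le q+1,$$
*such that inclusion induces isomorphisms of two-parameter modules*
$$I_i(Y,Y')\cong V_i(M)\qquad(0\le i\le q).$$
*If $M$ has complexity at most $B$, then $Y$ and $Y'$ have complexity $B^{O(1)}$ and can be computed in $B^{O(1)}$ operations. These exponents depend only on $n$ and $q$.*

Here and below, operations are arithmetic operations and comparisons on real numbers.

**Corollary 3.2.** *For $M$ and $q$ as above there is a constant $C$ with the following property. If $0<\epsilon\le1$ and $X$ is finite with $d_H(X,M)\le\epsilon$, then there are $S\subset S'\subset X$ such that*
$$|S|\le C\epsilon^{-q},\qquad |S'|\le C\epsilon^{-q-1},\qquad d_I\big(I_i(S,S'),V_i(X)\big)\le6\epsilon\quad(i\le q).$$

When the shape is smooth and unknown, we first fit a semialgebraic set to the data. For an integer $m\ge2$, let $v(x)\in\mathbb R^\nu$ list the monomials of degree less than $m$ in the coordinates of $x\in\mathbb R^n$.

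---

**Algorithm 1** Nested subsampling

**Input:** a finite set $X\subset\mathbb R^n$, integers $q\ge0$ and $m\ge2$, and $\epsilon\in\{\frac12,\frac14,\frac18,\dots\}$.

1. Let $h$ be the smallest power of $\frac12$ with $h^m\ge\epsilon$. Partition $\mathbb R^n$ into half-open grid cubes of side $h$.
2. For each cube $Q$ containing data, choose $b_1,b_2,\ldots\in X\cap Q$ successively, with $v(b_j)$ as far as possible from the span of the earlier $v(b_i)$. Stop when these vectors span all of $v(X\cap Q)$. Set
$$\widehat X_Q=\Big\{z\in\overline Q:\ v(z)=\sum_jc_jv(b_j)\text{ for some }c_j\in[-2^\nu,2^\nu]\Big\}.$$
3. Apply Theorem 3.1 to $\widehat X=\bigcup_Q\widehat X_Q$, obtaining $Y\subset Y'$.
4. For each closed cube of the $\epsilon$-grid that meets $Y'$, choose a data point in a nearest occupied cube of that grid.

**Output:** the set $S'$ of chosen points, and the subset $S$ chosen for cubes that meet $Y$.

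---

**Theorem 3.3.** *There is a constant $\alpha=\alpha(n,q)$ with the following property. For every $m\ge2$ and every $C^m$ instance $M$ there is $C=C(M,m,q)$ such that, whenever $d_H(X,M)\le\epsilon$, the output of Algorithm 1 satisfies*
$$|S|\le C\epsilon^{-q-\alpha/m},\qquad |S'|\le C\epsilon^{-q-1-\alpha/m}.$$
*For every $i\le q$, the module $I_i(S,S')$ is within $C\epsilon$ of both $V_i(X)$ and $V_i(M)$ in the interleaving distance, and hence in the matching distance. The algorithm uses at most*
$$C\big(|X|+\epsilon^{-q-1-\alpha/m}\big)\log(1/\epsilon)$$
*operations. For a $C^\infty$ instance, $\alpha/m$ can be made smaller than any given $\eta>0$ by the choice of $m$.*

The image barcode along a line can be computed in time cubic in the number of simplices [15], which is at most $O(|S'|^{q+2})$. For $C^\infty$ instances, the exponent of $1/\epsilon$ in this last step is therefore also independent of the dimension.

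The next theorem shows that the exponents $q$ and $q+1$ cannot be lowered. The points need not come from a dataset or lie near $M$, and the case $S=S'$ is included.

**Theorem 3.4.** *Let $M$ be a $C^2$ instance and let $q\ge0$. There are $c,\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and all finite $S\subset S'\subset\mathbb R^n$ with $d_M\big(I_q(S,S'),V_q(M)\big)<\epsilon$.*

*(i) If the sublevel barcode in degree $q$ has a bar, then $|S|\ge c\epsilon^{-q}$.*

*(ii) If it has a finite bar, then $|S'|\ge c\epsilon^{-q-1}$.*

Thus, for every $C^\infty$ instance with a finite sublevel bar in degree $q$, the smallest nested pair approximating the degree-$q$ fibered barcode within $\epsilon$ has $\epsilon^{-(q+1)+o(1)}$ points.

## 4 EXAMPLES

**Example 4.1.** Let $d>q$, let $\bar M$ be the unit sphere in $\mathbb R^{d+1}$, and let $f=x_{q+2}^2+\dots+x_{d+1}^2$. For $0\le t<1$ the sublevel set deformation retracts onto a $q$-sphere, and for $t=1$ it is the whole $d$-sphere. Hence $[0,1)$ is a bar in degree $q$. By Corollary 3.2 and Theorem 3.4, the optimal sizes are
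$$|S|=\Theta(\epsilon^{-q}),\qquad |S'|=\Theta(\epsilon^{-q-1}).$$
For $d=10$ and $q=1$, an $\epsilon$-net has order $\epsilon^{-10}$ points, while a nested pair needs order $\epsilon^{-2}$.

**Example 4.2.** The experiments of [21] use points from ModelNet shapes with the function $\|x\|/10$. A compact polyhedron with this function is semialgebraic, so Corollary 3.2 applies without any manifold assumption. It improves the exponent of a net in degree $0$ for surfaces, and in degrees $0$ and $1$ for solids.

**Example 4.3.** Some regularity is necessary. Let $\bar M$ be the $d$-th power of the middle-thirds Cantor set, let $f=0$, and let $\epsilon=3^{-j-1}$. The Rips complex at scale $3\epsilon$ has at least $2^{jd}$ components. By (1) on the line $r=t$, any pair with error less than $\epsilon$ in degree $0$ has $|S|\ge2^{jd}$. This is of order $\epsilon^{-d\log2/\log3}$.

## 5 DISCUSSION AND CONCLUSION

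For smooth or semialgebraic shapes, nested subsamples can be far from the data in Hausdorff distance and still approximate the function-Rips module in low degrees. The optimal exponent is then governed by the homological degree.

The lower bound concerns the Rips homology of the points that are kept, and is not a bound on information. A smooth manifold can be estimated from fewer points by local polynomials [1], although an $\epsilon$-net of that estimate again has order $\epsilon^{-d}$ points.

Two questions remain open. We do not know whether one can take $S=S'$ in general while keeping an exponent independent of the dimension: our construction does not control the new cycles created by the points of $S'\setminus S$. It would also be useful to replace Step 3, which uses repeated cylindrical decompositions, by a procedure with practical constants.

## A SEMIALGEBRAIC SETS

A *cell* in $\mathbb R^\ell$ is defined inductively, starting from the point $\mathbb R^0$. Over a cell in $\mathbb R^{\ell-1}$, it is either the graph of a continuous semialgebraic function or the open band between two such functions, where $\pm\infty$ are allowed. Its *type* $\tau\in\{0,1\}^\ell$ has $\tau_i=0$ if the $i$-th step is a graph and $\tau_i=1$ if it is a band. Its dimension is $|\tau|=\sum_i\tau_i$.

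A *cylindrical decomposition* of $\mathbb R^\ell$ is a finite partition obtained by slicing the cylinders over a cylindrical decomposition of $\mathbb R^{\ell-1}$ into graphs and bands. It is *adapted* to a set if that set is a union of its cells.

Call a construction *effective* if, on inputs of total complexity $B$, it takes $B^{O(1)}$ operations and has outputs of complexity $B^{O(1)}$, with exponents depending only on the number of variables. We use the following standard facts ([6], Chapters 5, 11 and 14).

* Boolean operations, products, projections, closures and emptiness tests are effective. So is the construction of an adapted cylindrical decomposition, with formulas for its cells. In particular, a set of complexity $B$ has $B^{O(1)}$ connected components.
* Closures and projections do not increase dimension.
* A compact semialgebraic pair $(K,K_0)$ is triangulable. Hence $H^j(K,K_0)\cong H^j_c(K\setminus K_0)$, where $H_c$ is cohomology with compact supports.

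A composition of boundedly many effective constructions is effective.

## B APPROXIMATION OF THE FIBERED BARCODE BY NESTED SUBSETS

### B.1 STABILITY FOR PAIRS

The usual stability argument [11] also applies to images.

**Proposition B.1.** *Let $A_1\subset A_1'$ and $A_2\subset A_2'$ be nonempty compact sets with $d_H(A_1,A_2)\le\delta$ and $d_H(A_1',A_2')\le\delta$. Then $I_q(A_1,A_1')$ and $I_q(A_2,A_2')$ are $2\delta$-interleaved.*

### B.2 LOW-DIMENSIONAL CARRIERS AND SEMIALGEBRAIC MODELS

The main step is the following. A single set $Z$ serves for all parameter values.

**Proposition B.2.** *Let $Y\subset M$ be compact semialgebraic sets, with $Y$ possibly empty, and let $p\ge0$. There is a compact semialgebraic $Z\subset M$ with $\dim Z\le p$ such that*
$$H_i\big(\mathrm{Rips}(M)_u,\mathrm{Rips}(Y)_u\big)\longrightarrow H_i\big(\mathrm{Rips}(M)_u,\mathrm{Rips}(Y\cup Z)_u\big)$$
*is zero for all $i\le p$ and all $u\in\mathbb R^2$. For fixed $p$, the construction is effective.*

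The next proposition connects smooth data with semialgebraic sets.

**Proposition B.3.** *Under the assumptions of Theorem 3.3, the set $\widehat X$ is compact, has complexity at most $C\epsilon^{-n/m}$, and satisfies $d_H(\widehat X,X)\le C\epsilon$.*

### B.3 RANDOM DATA

A probability measure $\mu$ on $M$ is *$(a,b)$-standard* if every ball of radius $r$ centered in $M$ has mass at least $\min(1,ar^b)$. The convergence bounds of [13] and [21] for the full sample are of order $(\log N/N)^{1/b}$. A nested pair retains this rate.

**Corollary B.4.** *Let $M$ be a $C^\infty$ instance, let $X$ consist of $N$ independent points from an $(a,b)$-standard measure on $M$, and let $\eta>0$. Run Algorithm 1 with $m\ge\max(2,\alpha/\eta)$ and with $\epsilon$ equal to $2(2\log N/(aN))^{1/b}$ rounded up to a power of $\frac12$. For large $N$, with probability at least $1-2^b/N$,*
$$|S'|\le CN^{(q+1+\eta)/b},\qquad d_M\big(I_i(S,S'),V_i(M)\big)\le C\Big(\frac{\log N}{N}\Big)^{1/b}\quad(i\le q),$$
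*where $C$ does not depend on $N$.*

For a density bounded below on a $d$-manifold, one can take $b=d$.

## C PROOFS

### C.1 STABILITY

*Proof of Proposition B.1.* Choose maps $\phi:A_1'\to A_2'$ and $\psi:A_2'\to A_1'$ that move points by at most $\delta$ and satisfy $\phi(A_1)\subset A_2$ and $\psi(A_2)\subset A_1$. They induce simplicial maps that raise both parameters by $2\delta$, and they preserve the smaller sets. Hence they induce morphisms of the image modules.

If $\sigma\in\mathrm{Rips}(A_1')_u$, then $\sigma\cup\psi\phi(\sigma)$ is a simplex at $u+(4\delta,4\delta)$. So $\psi\phi$ is contiguous to the inclusion and induces the structure map. The same holds for $\phi\psi$. ∎

### C.2 ONE SKELETON FOR ALL SUBLEVEL SETS

For $K\subset\mathbb R^\ell$, $1\le w\le\ell$ and $u\in\mathbb R^w$, write
$$K_{\le u}=\{z\in K: z_1\le u_1,\dots,z_w\le u_w\}.$$

**Lemma C.1.** *Let $K_0\subset K\subset\mathbb R^\ell$ be compact semialgebraic sets, and let $g\ge0$ be an integer. One can effectively construct a compact semialgebraic $L\subset K$ with $\dim L\le g$ such that, for all $w$ and all $u\in\mathbb R^w$,*
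$$H_j\big(K_{\le u},(K_0\cup L)_{\le u}\big)=0\qquad\text{for }j\le g-w+1.$$

*Proof.* Order types lexicographically. We need two observations.

(a) *A cell contained in a cell of type $\tau$ has type at most $\tau$.* Indeed, $\tau_i=0$ says that the $i$-th coordinate is determined on the cell by the earlier ones, and this property passes to subsets.

(b) *If $\Omega$ is a cell of a cylindrical decomposition, then $\overline\Omega\setminus\Omega$ meets only cells of strictly smaller type.* Let $\pi$ forget the last coordinate, and let $z\in\overline\Omega\setminus\Omega$. If $\pi z\notin\pi\Omega$, apply induction on $\ell$. If $\pi z\in\pi\Omega$, continuity of the defining functions shows that $\Omega$ is a band and that $z$ lies on one of its bounding graphs.

*Construction.* List the types as $\tau^1>\dots>\tau^{2^\ell}$. Start with $F_0=K$, $L_0=\emptyset$ and a decomposition $\mathcal D_0$ adapted to $K$ and $K_0$. Before step $i$, the set $F_{i-1}$ will be compact and a union of cells of $\mathcal D_{i-1}$ of type at most $\tau^i$.

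At step $i$, choose a decomposition $\mathcal D_i$ refining $\mathcal D_{i-1}$ and adapted to $L_{i-1}$. By (a), its cells in $F_{i-1}$ still have type at most $\tau^i$. Let $G_i$ be the union of those of type exactly $\tau^i$. By (b), each of them is open in $F_{i-1}$. Put
$$F_i=F_{i-1}\setminus G_i,\qquad L_i=\begin{cases}L_{i-1}\cup\overline{G_i}&\text{if }|\tau^i|\le g,\\ L_{i-1}&\text{otherwise.}\end{cases}$$
The last $F_i$ is empty. Let $L$ be the last $L_i$. It is compact and has dimension at most $g$. There are $2^\ell$ steps, so the construction is effective.

Let $U=K\setminus(K_0\cup L)$. If $|\tau^i|\le g$, then $G_i$ misses $U$. Suppose $|\tau^i|>g$. A cell of $G_i$ misses $L_{i-1}$, because $\mathcal D_i$ is adapted to $L_{i-1}$ and $\dim L_{i-1}\le g$. It also misses all later additions to $L$, since these lie in the closed set $F_i$. Hence it lies either in $K_0$ or in $U$. Consequently $U$ can be emptied by removing cells one at a time, each of dimension greater than $g$ and open in what remains.

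*Vanishing.* Since the coefficients form a field, it suffices to show that $H^j_c(U_{\le u})=0$ for $j\le g-w+1$. By the exact sequence of an open subset and its closed complement, it suffices to show that $H^j_c(\Omega_{\le u})=0$ in this range for each bounded cell $\Omega$ with $\dim\Omega\ge g+1$.

Let $\Omega'$ be the projection of $\Omega$ to the first $w$ coordinates, and let $c=\dim\Omega-\dim\Omega'$. There is a homeomorphism $\Omega\cong\Omega'\times\mathbb R^c$ over $\Omega'$, so
$$H^j_c(\Omega_{\le u})\cong H_c^{j-c}(\Omega'_{\le u}).$$
If $\dim\Omega'<w$, then $c\ge g-w+2>j$, and the group vanishes.

If $\dim\Omega'=w$, then $c\ge g-w+1\ge j$, so only $H^0_c(\Omega'_{\le u})$ can occur. Here $\Omega'$ is open in $\mathbb R^w$. A nonempty compact open subset of $\Omega'_{\le u}$ would therefore be both open and closed in the orthant $\{z\le u\}$. The orthant is connected and not compact, so there is no such subset. Thus $H^0_c(\Omega'_{\le u})=0$. ∎

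For one parameter, Lemma C.1 has the same range as an ordinary $g$-skeleton. A second parameter costs one dimension. In the next proof this loss is recovered, because the scale only constrains simplices with at least two vertices, and these already account for one homological degree.

### C.3 LOW-DIMENSIONAL CARRIERS

*Proof of Proposition B.2.* For $u=(r,t)$ with $r\ge0$, define the topological space
$$E_k(A)_u=\{(x_0,\dots,x_k)\in A^{k+1}:\ \rho(x_a,x_b)\le r,\ f(x_a)\le t\text{ for all }a,b\}.$$

*Step 1: construction of $Z$.* Let $\Gamma_0(A)=\{(f(x),x):x\in A\}$. For $k\ge1$, let
$$\Gamma_k(A)=\big\{\big(\max_{a,b}\rho(x_a,x_b),\ \max_af(x_a),\ x_0,\dots,x_k\big):x_0,\dots,x_k\in A\big\}.$$
These sets are compact and semialgebraic when $A$ is. The space $E_k(A)_u$ is naturally homeomorphic to a sublevel set of $\Gamma_k(A)$, with $w=1$ if $k=0$ and $w=2$ if $k\ge1$.

Put $Y_{p+1}=Y$. For $k=p,p-1,\dots,0$, apply Lemma C.1 to $\Gamma_k(Y_{k+1})\subset\Gamma_k(M)$, with
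$$g=p-k+1\quad\text{if }k\ge1,\qquad g=p\quad\text{if }k=0.$$
In both cases $g\le p$ and $g-w+1=p-k$. Let $Z_k$ be the set of all points $x_a$ occurring in elements of the resulting set $L$, and put $Y_k=Y_{k+1}\cup Z_k$.

The set $Z_k$ is a finite union of projections of $L$, so it is compact and has dimension at most $p$. Moreover $\Gamma_k(Y_{k+1})\cup L\subset\Gamma_k(Y_k)$. The map
$$H_j\big(E_k(M)_u,E_k(Y_{k+1})_u\big)\to H_j\big(E_k(M)_u,E_k(Y_k)_u\big)\tag{2}$$
therefore factors through the zero group whenever $j+k\le p$. Let $Z=\bigcup_kZ_k$, so that $Y_0=Y\cup Z$. This construction is effective.

*Step 2: a double complex.* Let $T(A)_u$ be the total complex whose term in bidegree $(k,j)$ consists of the singular $j$-chains of $E_k(A)_u$. Its differential is $d+(-1)^k\partial$. Here $d$ is the alternating sum of the maps deleting one entry of a tuple, with $d=0$ for $k=0$, and $\partial$ is the singular boundary. We call $k$ the column. We claim that
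$$H_i\big(T(M)_u/T(Y)_u\big)\to H_i\big(T(M)_u/T(Y_0)_u\big)\quad\text{is zero for }i\le p.\tag{3}$$

Consider a cycle of degree $i$ modulo $T(Y_{k+1})_u$ that is supported in columns at most $k$. Its component in column $k$ is a relative $\partial$-cycle of degree $i-k\le p-k$, and is zero if $k>i$. By (2), it is a $\partial$-boundary modulo $E_k(Y_k)_u$. Subtracting the corresponding total boundary gives a homologous cycle modulo $T(Y_k)_u$ supported in columns at most $k-1$. Doing this for $k=p,\dots,0$ proves (3).

*Step 3: return to the Rips complex.* Fix $u=(r,t)$. We may assume $r>0$, since the complexes are empty otherwise. Compute simplicial homology with ordered tuples, allowing repetitions, and let $z$ be a relative $i$-cycle of $(\mathrm{Rips}(M)_u,\mathrm{Rips}(Y)_u)$ with $i\le p$.

The finitely many tuples in $z$ have diameter at most some $r'\in[0,r)$. Put $u'=(r',t)$ and $\delta=r-r'$. Regarding tuples as singular $0$-simplices makes $z$ a cycle of $T(M)_{u'}/T(Y)_{u'}$.

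Call a singular simplex of $E_k(A)_{u'}$ *small* if each of its $k+1$ coordinate maps has image in an open Euclidean ball of radius $\delta/2$. Small simplices span a subcomplex $T^\delta(A)_{u'}$. Its inclusion in $T(A)_{u'}$ induces an isomorphism on the homology of each column, by the theorem on chains subordinate to an open cover ([18], Proposition 2.21). It therefore does so on total complexes and on their relative versions. By (3), $z$ is a boundary in $T^\delta(M)_{u'}/T^\delta(Y_0)_{u'}$.

For a small simplex $\sigma:\Delta^j\to E_k(A)_{u'}$, let $x_{a,b}$ be the $a$-th entry of the image of the $b$-th vertex. Then $f(x_{a,b})\le t$, and
$$\rho(x_{a,b},x_{a',b'})\le\rho(x_{a,b},x_{a',b})+\rho(x_{a',b},x_{a',b'})<r'+\delta=r.$$
So these points span a simplex of $\mathrm{Rips}(A)_u$. Define
$$\Phi(\sigma)=\sum_\gamma\operatorname{sgn}(\gamma)\,\big(x_{\gamma(0)},\dots,x_{\gamma(k+j)}\big),$$
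where $\gamma$ runs over the monotone lattice paths from $(0,0)$ to $(k,j)$, with the usual shuffle signs. This is the standard triangulation of $\Delta^k\times\Delta^j$. Its boundary formula
$$\partial(\Delta^k\times\Delta^j)=\partial\Delta^k\times\Delta^j+(-1)^k\Delta^k\times\partial\Delta^j$$
says that $\Phi$ is a chain map. It commutes with inclusions of the sets $A$, and it is the identity on tuples when $j=0$. Hence $z=\Phi(z)$ is a boundary in $\mathrm{Rips}(M)_u$ relative to $\mathrm{Rips}(Y_0)_u$. ∎

*Proof of Theorem 3.1.* Apply Proposition B.2 to the empty subset with $p=q$, and call the resulting set $Y$. By the exact sequence of a pair, $V_i(Y)\to V_i(M)$ is surjective for $i\le q$. In particular $Y$ is nonempty.

Apply the proposition again, to $Y$ with $p=q+1$, and let $Y'=Y\cup Z$. A class in the kernel of $V_i(Y)_u\to V_i(M)_u$ is the boundary of a class in $H_{i+1}(\mathrm{Rips}(M)_u,\mathrm{Rips}(Y)_u)$. That relative class vanishes when $Y$ is replaced by $Y'$. By naturality, its boundary vanishes in $V_i(Y')_u$.

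Thus the morphism $I_i(Y,Y')\to V_i(M)$ is both surjective and injective. The bounds on dimension and complexity follow from Proposition B.2. ∎

### C.4 ANALYSIS OF THE ALGORITHM

The following covering estimate is classical [24]. We include a proof.

**Lemma C.2.** *Let $Y\subset[-R,R]^n$ be compact and semialgebraic, of dimension at most $p$ and complexity at most $B$. For $0<\delta\le1$, it meets at most $C(n,R)B^{O(1)}\delta^{-p}$ closed cubes of the $\delta$-grid. The exponent of $B$ depends only on $n$.*

*Proof.* It suffices to prove this for one translate of the grid. Every projection of $Y$ to $p+1$ coordinates has measure zero, so we may choose a translate whose flats of codimension greater than $p$ miss $Y$.

For each cube meeting $Y$, choose a face $F$ of least dimension that meets $Y$, possibly the cube itself. Then $Y$ misses the relative boundary of $F$, so the relative interior of $F$ contains a component of $Y\cap\operatorname{aff}F$. There are $O(\delta^{-p})$ relevant flats, each section has $B^{O(1)}$ components, and each component is counted by at most $2^n$ cubes. ∎

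*Proof of Corollary 3.2.* Take $Y\subset Y'$ from Theorem 3.1. By Lemma C.2, they have nested $\epsilon$-dense subsets of sizes $O(\epsilon^{-q})$ and $O(\epsilon^{-q-1})$. Replace each point by a nearest point of $X$, obtaining $S\subset S'$ within Hausdorff distance $2\epsilon$ of $Y\subset Y'$. By Proposition B.1, $I_i(S,S')$ is within $4\epsilon$ of $I_i(Y,Y')\cong V_i(M)$, which is within $2\epsilon$ of $V_i(X)$. ∎

*Proof of Proposition B.3.* Constants may depend on $M$ and $m$.

The vectors $v(b_j)$ chosen in a cube $Q$ are linearly independent. So $\widehat X_Q$ is cut out of $\overline Q$ by at most $2\nu$ affine equations and weak inequalities in $v(z)$. These have degree less than $m$ in $z$. At most $Ch^{-n}\le C\epsilon^{-n/m}$ cubes are occupied. This proves compactness and the complexity bound.

Next we show that $X\subset\widehat X$. Let $e_j$ be the Gram–Schmidt orthonormalization of the $v(b_j)$, and put $l_j=\langle v(b_j),e_j\rangle>0$. The greedy choice gives $|\langle v(x),e_j\rangle|\le l_j$ for all $x\in X\cap Q$. Write $v(x)=\sum_i c_iv(b_i)$ and take the inner product with $e_j$. This gives
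$$|c_j|\le1+\sum_{i>j}|c_i|.$$
There are at most $\nu$ coefficients, so all satisfy $|c_j|\le2^\nu$. Hence $x\in\widehat X_Q$.

It remains to show that every $z\in\widehat X_Q$ is within $C\epsilon$ of $M$, and hence of $X$. We may assume that $\epsilon$ is small. Choose $y\in M$ within $\epsilon$ of $X\cap Q$, and use orthogonal coordinates $(z',z'')$ centered at $y$, tangent and normal to $M$. By compactness, $M$ agrees near $y$ with a graph $z''=\varphi(z')$, where the size of the neighborhood and the bound on the $C^m$ norm of $\varphi$ are independent of $y$.

Let $\varphi_0$ be the Taylor polynomial of $\varphi$ of degree $m-1$ at $0$, and put $P(z)=z''-\varphi_0(z')$. On $\overline Q$ we have
$$|\varphi(z')-\varphi_0(z')|\le Ch^m\le C\epsilon.$$
Each $b_j$ is within $\epsilon$ of $M$, so $|P(b_j)|\le C\epsilon$. The components of $P$ have degree less than $m$, so $P(z)$ is a linear function of $v(z)$. For $z\in\widehat X_Q$ this gives
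$$|P(z)|=\Big|\sum_jc_jP(b_j)\Big|\le C\epsilon.$$
Therefore $|z''-\varphi(z')|\le C\epsilon$, as required. ∎

*Proof of Theorem 3.3.* Let $B\le C\epsilon^{-n/m}$ bound the complexity of $\widehat X$. By Theorem 3.1 and Lemma C.2,
$$|S|\le CB^{O(1)}\epsilon^{-q},\qquad |S'|\le CB^{O(1)}\epsilon^{-q-1}.$$
The exponents of $B$ depend on $n$ and $q$ but not on $m$. This gives the size bounds.

Every point of $Y'\subset\widehat X$ is within $C\epsilon$ of $X$, so Step 4 gives $d_H(S,Y)\le C\epsilon$ and $d_H(S',Y')\le C\epsilon$. By Proposition B.1, consecutive modules in the list
$$I_i(S,S'),\qquad I_i(Y,Y')\cong V_i(\widehat X),\qquad V_i(X),\qquad V_i(M)$$
are $C\epsilon$-interleaved.

For the running time, insert $X$ into a dyadic tree with leaves of side $\epsilon$, using $O(|X|\log(1/\epsilon))$ operations. Step 2 makes a bounded number of passes over the data, and Step 3 takes $B^{O(1)}$ operations.

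To list the cubes meeting $Y$ or $Y'$, subdivide a bounding cube recursively and discard cubes that miss the set. By Lemma C.2, each of the $O(\log(1/\epsilon))$ levels needs at most $CB^{O(1)}\epsilon^{-q-1}$ emptiness tests, each of cost $B^{O(1)}$. For each listed cube, a search outward finds an occupied cube after $O(1)$ tree lookups. Enlarging $\alpha$ gives the stated bound. ∎

*Proof of Corollary B.4.* Put $r=(2\log N/(aN))^{1/b}$. A maximal $r$-separated subset of $M$ has at most $2^b/(ar^b)\le2^bN$ points. The $r$-ball around any one of them misses $X$ with probability at most $e^{-Nar^b}=N^{-2}$. Hence $d_H(X,M)\le2r\le\epsilon$ with probability at least $1-2^b/N$. Now apply Theorem 3.3. ∎

### C.5 THE LOWER BOUND

We use the functorial nerve theorem [7] for covers of open subsets of $\mathbb R^D$ by open balls, and for covers of simplicial complexes by subcomplexes whose nonempty intersections are contractible. In both cases it identifies the homology of the union with that of the nerve, compatibly with inclusions of covers.

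The first lemma says that a set with few points behaves like a complex of dimension at most $p-1$.

**Lemma C.3.** *Let $p\ge1$, let $0<r\le R$, and put $c_p=2^{-D}(8\sqrt D)^{-p}$. Suppose $A\subset\mathbb R^n$ has fewer than $c_p(R/r)^p$ points. Then the following hold for all $t\le t'$.*

*(i) The map $V_p(A)_{(r,t)}\to V_p(A)_{(R,t)}$ is zero.*

*(ii) A class in $V_{p-1}(A)_{(r,t)}$ that vanishes at $(r,t')$ also vanishes at $(R,t)$.*

*Proof.* We may assume $A\neq\emptyset$. Put $\lambda=R/(4\sqrt D)$. The hypothesis says that $|A|(2r/\lambda)^p<2^{-D}$, so in particular $2r<\lambda$.

Translate the grid of side $\lambda$ in $\mathbb R^D$ uniformly at random. A given point is within $r$ of grid hyperplanes in $p$ different coordinate directions with probability at most $\binom Dp(2r/\lambda)^p$. Hence there is a translate for which this happens for no $\bar x$ with $x\in A$. Fix it, and let $\kappa(x)\in\mathbb Z^D$ index the half-open cube containing $\bar x$.

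Call a face of the unit cubical tiling with vertex set $\mathbb Z^D$ *low* if its dimension is at most $p-1$. Let $\sigma\subset A$ have diameter less than $r$. Each coordinate of $\kappa$ takes at most two values on $\sigma$, and these are consecutive. If it takes two, every point of $\sigma$ is within $r$ of the separating hyperplane. Thus $\kappa(\sigma)$ lies in a low face.

Let $W_t=\kappa(A\cap\{f\le t\})$, and let $J_t$ be the complex of nonempty subsets of $W_t$ that lie in a low face. Let $\psi$ assign to each occupied cube a point of $A$ in it with least function value. We obtain simplicial maps
$$\mathrm{Rips}(A)_{(r,t)}\xrightarrow{\ \kappa\ }J_t\xrightarrow{\ \psi\ }\mathrm{Rips}(A)_{(R,t)},\tag{4}$$
compatible with increasing $t$. Indeed, the cubes indexed by the vertices of one face have a union of diameter at most $2\sqrt D\lambda<R$. For the same reason, the composite is contiguous to the inclusion.

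Let $\Pi_t$ be the order complex of the poset of low faces meeting $W_t$. Cover it by the subcomplexes spanned by the low faces containing a given point of $W_t$. Each nonempty intersection of these has a least face, so it is a cone. The nerve of this cover is $J_t$. Therefore $H_*(J_t)\cong H_*(\Pi_t)$, naturally in $t$.

The $\Pi_t$ are nested complexes of dimension at most $p-1$. Hence $H_p(J_t)=0$, and $H_{p-1}(J_t)\to H_{p-1}(J_{t'})$ is injective. Both assertions now follow from (4). ∎

The second lemma is a standard small-scale comparison, in the spirit of [14]. Let $M$ be a $C^2$ instance, and write $V=V_q(M)$ and $P_t=H_q(\bar M_t)$.

**Lemma C.4.** *There are $r_0,\Lambda>0$ such that, for $0<r\le r'\le r_0$ and $t\le t'$,*
$$\operatorname{rk}V\big((r,t),(r',t')\big)\ge\operatorname{rk}P(t,\,t'+\Lambda r').$$
*If moreover $r'\ge2r$ and $t'\ge t+\Lambda r$, then*
$$\operatorname{rk}V\big((r,t),(r',t')\big)\le\operatorname{rk}P(t+\Lambda r,\,t').$$

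*Proof.* Let $U(r,t)$ be the union of the open $r$-balls centered in $\bar M_t$. The nerve of these balls lies between $\mathrm{Rips}(M)_{(r,t)}$ and $\mathrm{Rips}(M)_{(2r,t)}$.

Take $r_0$ smaller than the reach of $\bar M$, and take $\Lambda$ larger than twice the Lipschitz constant of $f$ for the Euclidean distance. For $r\le r_0$, the nearest-point projection $\pi$ maps $U(r,t)$ continuously into $\bar M_{t+\Lambda r}$. The composite
$$P_t\to H_qU(r/2,t)\to V_{(r,t)}\to V_{(r',t')}\to H_qU(r',t')\xrightarrow{\pi}P_{t'+\Lambda r'}$$
is the structure map of $P$. This gives the first inequality.

Under the additional assumptions, the segment from $x\in U(r,t)$ to $\pi(x)$ stays in $U(r,t')$. Hence the composite
$$V_{(r,t)}\to H_qU(r,t)\xrightarrow{\pi}P_{t+\Lambda r}\to P_{t'}\to H_qU(r,t')\to V_{(r',t')}$$
is the structure map of $V$. This gives the second inequality. ∎

*Proof of Theorem 3.4.* Write $I=I_q(S,S')$. We begin with (ii). Let $\beta_0<\beta_1<\infty$ be the endpoints of a bar of $P$, and choose $t_1\in(\beta_0,\beta_1)$ and $t_2>\beta_1$.

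The structure maps of $P$ between distinct parameters have finite rank [10]. So only finitely many bars have birth at most $t_1$ and death at least $\beta_1$. Choose $t_0\in(\beta_0,t_1)$ different from their birth times. For sufficiently small $\gamma>0$,
$$\operatorname{rk}P(t_0-\gamma,t_1+\gamma)>\operatorname{rk}P(t_0+\gamma,t_2-\gamma).\tag{5}$$
Indeed, every bar counted on the right is counted on the left, and the chosen bar is counted only on the left.

Fix $0<R<\min(r_0,\gamma/\Lambda,t_1-t_0)$. Fix $K\ge7$ so large that $\theta=(t_2-t_0)/(K-2)$ is at most $\gamma/2$. For small $\epsilon$, put
$$u=(2\epsilon,t_0),\qquad v=(R,t_1),\qquad v'=(K\epsilon,t_2).$$

The line through $u$ and $v$ has direction $e=(1,e_2)$, with $e_2$ bounded as $\epsilon\to0$. By (1) and Lemma C.4,
$$\operatorname{rk}I(u,v)\ge\operatorname{rk}V\big((\epsilon,t_0-\epsilon e_2),(R+\epsilon,t_1+\epsilon e_2)\big)\ge\operatorname{rk}P(t_0-\gamma,t_1+\gamma).\tag{6}$$
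The direction $e'$ of the line through $u$ and $v'$ satisfies $\epsilon e'=(\epsilon,\theta)$. By the same two results,
$$\operatorname{rk}I(u,v')\le\operatorname{rk}V\big((3\epsilon,t_0+\theta),((K-1)\epsilon,t_2-\theta)\big)\le\operatorname{rk}P(t_0+\gamma,t_2-\gamma).\tag{7}$$

By (5)–(7), some class in $I_u\subset V_q(S')_u$ vanishes at $v'$ but not at $v$. Its image at $(K\epsilon,t_0)$ therefore vanishes at $(K\epsilon,t_2)$ but not at $(R,t_0)$. Lemma C.3(ii), with $p=q+1$, now gives
$$|S'|\ge c_{q+1}\Big(\frac{R}{K\epsilon}\Big)^{q+1}.$$

For (i), the bar may be infinite. Choose $t_0<t_1$ and $\gamma>0$ with $[t_0-\gamma,t_1+\gamma]$ in its interior, and choose $R$ as before. Then (6) gives $\operatorname{rk}I(u,v)\ge1$. So some class of $V_q(S)_{(2\epsilon,t_0)}$ is nonzero in $V_q(S')_v$, and hence also in $V_q(S)_{(R,t_0)}$. If $q=0$, this shows that $|S|\ge1$. If $q\ge1$, Lemma C.3(i) gives $|S|\ge c_q\,(R/(2\epsilon))^q$. ∎
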